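\documentclass[11pt]{article}
\usepackage{amsthm, amsmath, amssymb}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ind}[1]{1_{\{#1\}}}
\newcommand{\al}{\alpha}
\newcommand{\g}{\gamma}
\newcommand{\eps}{\epsilon}
\newcommand{\lp}{\ell_1}
\newcommand{\lm}{\ell_{-1}}
\newcommand{\Cb}{C^{[\beta]}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\bd}{\begin{description}}
\newcommand{\ed}{\end{description}}

\begin{document}

\title{Which Surrogate Losses Are Uneven Margin Losses?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the optimal conditional risks of uneven margin losses,
whose partial losses are $\phi(t)$ and $\beta\phi(-\g t)$. For ordinary
margin losses, \citet{nguyen09} showed that these risks are the symmetric
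ones, and that each arises from many different $\phi$. Both conclusions
change when $\g\ne1$. Symmetry is replaced by a one-sided inequality, and
a calibrated convex loss is determined by its optimal conditional risk up
to a rescaling of the score. A single series decides whether $\phi$ can be
differentiable at zero and whether it can be convex. As a consequence,
every proper loss with a continuous weight function bounded away from zero
and infinity is a reparametrized uneven margin loss. On compact ranges of
probabilities the same holds with convex $\phi$, but globally it does not.
Finally, for each $\g\ne1$ exactly one uneven margin loss with
$\phi'(0)<0$ is a negative log-likelihood. It is convex, and its inverse
link extends the limit laws of random minimax trees.
\end{abstract}

\section{Introduction}

Most methods for binary classification fit a real-valued score $t=f(x)$ by
minimizing a surrogate loss $L(y,t)$, and then predict the label
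$y\in\{-1,1\}$ by the sign of the score. At a point where the label $1$
has probability $\eta$, the conditional risk and its optimal value are
$$
C_L(\eta,t)=\eta L(1,t)+(1-\eta)L(-1,t),\qquad
C_L^*(\eta)=\inf_{t\in\reals}C_L(\eta,t).
$$
The concave function $C_L^*$ is what remains of a loss when the
parametrization of the score is forgotten. It specifies the proper loss
and the $f$-divergence associated with $L$, and it is the main ingredient
of the surrogate regret bounds of \citet{bartlett06}.

\citet*{nguyen09} determine which functions arise in this way from margin
losses $\phi(yt)$. The answer is symmetry, $C_L^*(\eta)=C_L^*(1-\eta)$,
which they express by saying that a certain convex function is its own
inverse. They also show that $\phi$ can be taken convex, and that the
possible $\phi$ form a family indexed by a free function.

\citet{scott10,scott12} studies the uneven margin losses
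\begin{equation}\label{eqn:uml}
L(y,t)=\ind{y=1}\phi(t)+\ind{y=-1}\beta\phi(-\g t),\qquad \beta,\g>0,
\end{equation}
which are used for unbalanced data and label-dependent costs. He
determines when they are calibrated and computes $C_L^*$ for four choices
of $\phi$. Label-dependent scalings of the score remain in use
\citep{kini21,cortes25}. To our knowledge the inverse question has not
been asked: which functions are the optimal conditional risks of uneven
margin losses, and how much do they reveal about $\phi$?

Since (\ref{eqn:uml}) adds only two scalars to a margin loss, one might
expect a two-parameter deformation of the symmetric functions. We show
that the class is much larger, and that the representation is much more
rigid. After normalizing $\beta=1$, the equation defining symmetry is
replaced, for $\g>1$, by the inequality $C_L^*(\eta)>C_L^*(1-\eta)$ on
$(\frac12,1)$ (Theorem \ref{thm:skew}). When $\phi'(0)<0$, the function
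$C_L^*$ determines $\g$, and if $\g\ne1$ it determines $\phi$ up to scale
(Theorem \ref{thm:rigid}). We give a necessary and sufficient condition
for a convex $\phi$, with no smoothness assumption on $C_L^*$ (Theorem
\ref{thm:series}). When $\beta$ is free, every smooth, strongly concave
function with bounded second derivative occurs (Theorem
\ref{thm:global}), and convex $\phi$ suffice on compact subintervals of
$(0,1)$ (Theorem \ref{thm:local}).

Earlier inverse results either retain symmetry or give up the common
function $\phi$. \citet{masnadi08} and \citet{buzas23} build margin losses
from symmetric risks or links. \citet{reid10,reid11} and \citet{duchi18}
realize asymmetric risks, but by partial losses that need not be copies of
one function.

Our method is to reduce the problem to Schr\"oder's functional equation.
The limit formula of \citet{koenigs84}, the construction of solutions from
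a fundamental interval, and the use of infinite products to find
differentiable solutions are classical \citep{kuczma68}. We prove the
versions we need. \citet{washburn26} recently used Koenigs' limit in a
different inverse problem, where unequal weights likewise make a convex
function identifiable. In the case of the log loss, our equation turns out
to be one studied by \citet{alikhan05} and \citet{alsmeyer07} for random
game trees.

Section \ref{sec:char} contains the characterization and uniqueness
theorems, and Section \ref{sec:univ} the two universality theorems.
Section \ref{sec:ex} works through four examples, including the uneven
margin form of the log loss, and Section \ref{sec:disc} concludes. Two
lemmas and a limit computation are placed in the appendices.

\section{Optimal Conditional Risks of Uneven Margin Losses}
\label{sec:char}

We write $L=(\phi,\beta,\g)$ for the loss (\ref{eqn:uml}). Following
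\citet{scott10}, for $\al\in(0,1)$ put
$$
H_{L,\al}(\eta)=\inf_{t:\,t(\eta-\al)\le0}C_L(\eta,t)-C_L^*(\eta).
$$
This is the function from which regret bounds for the cost parameter $\al$
are built. The loss is $\al$-classification calibrated ($\al$-CC) if
$H_{L,\al}(\eta)>0$ for all $\eta\ne\al$. For $\al=\frac12$ we write $H_L$
and CC. Theorems 4 and 5 of \citet{scott10} show that if $\phi$ is convex
and $\phi'(0)<0$, then $L$ is $\al$-CC if and only if
$\beta\g=\al/(1-\al)$, and that in this case
\begin{equation}\label{eqn:H}
H_{L,\al}(\eta)=C_L(\eta,0)-C_L^*(\eta).
\end{equation}

\begin{defn}
A {\em potential} is a continuous nonincreasing function
$\phi:\reals\to[0,\infty)$ with $\phi(0)>0$ and $\inf\phi=0$ that is
strictly decreasing where it is positive. It is {\em regular} if
$\phi'(0)$ exists and is negative.

An {\em entropy} is a continuous concave function $C\not\equiv0$ on
$[0,1]$ with $C(0)=C(1)=0$. It is {\em strict} if it is strictly concave
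and differentiable on $(0,1)$. A loss $L$ {\em induces} $C$ if $C_L^*=C$.
\end{defn}

Every loss built from a potential induces an entropy. Put
$t^*=\sup\{t:\phi(t)>0\}\in(0,\infty]$, and call $(-t^*/\g,t^*)$ the
{\em active interval} of $L$. A score outside it is no better, for either
label, than the nearer endpoint. Two losses are {\em equivalent} if they
have the same $\beta$ and $\g$ and, after the score of one is multiplied
by a positive constant, they agree on the active interval.

No convex $\phi\ge0$ with $\phi'(0)<0$ is lost by restricting to
potentials. We may subtract $\inf\phi$, which changes $C_L^*$ by an affine
function, and then set $\phi=0$ beyond its first zero, which does not
change $C_L^*$.

Two reductions will be used throughout. First, $(\phi,\beta,\g)$ induces
$C$ if and only if $(\phi,1,\g)$ induces
$$
\Cb(\eta):=\omega\,C(\eta/\omega),\qquad \omega=\eta+(1-\eta)/\beta .
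$$
This is again an entropy, and it is strict when $C$ is. Second, exchanging
the labels shows that $(\phi,\beta,\g)$ induces $C$ if and only if
$(\beta\phi,1/\beta,1/\g)$ induces $C(1-\cdot)$. It is therefore enough to
treat $\beta=1$ and $\g\ge1$.

To an entropy $C$ we attach its endpoint slopes, possibly infinite, and
its maximum,
$$
a=C'(0+),\qquad b=-C'(1-),\qquad c=\max C,
$$
together with the function
$$
S(v)=\sup_{0<\eta\le1}\frac{C(\eta)-(1-\eta)v}{\eta},\qquad 0<v<b.
$$
Thus $S(v)$ is the least loss on label $1$ compatible with a loss of $v$
on label $-1$. Up to conventions it is the function $\Psi$ of
\citet{nguyen09}. By Lemma \ref{lem:curve}, $S$ is a decreasing convex
bijection from $(0,b)$ to $(0,a)$ with fixed point $c$. We write $S^n$ for
its $n$th iterate.

By Lemma \ref{lem:schr}, finding a potential such that $(\phi,1,\g)$
induces $C$ amounts to solving Schr\"oder's equation
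\begin{equation}\label{eqn:schr}
\sigma(S(v))=-\sigma(v)/\g,\qquad 0<v<b,
\end{equation}
for $\sigma=\phi^{-1}$, provided that $\phi$ is convex or $C$ is strict.
For $\g>1$ that lemma also yields the endpoint condition
\begin{equation}\label{eqn:end}
a=b\qquad\mbox{or}\qquad a<b<\infty,
\end{equation}
under which $S$ maps $(0,b)$ into itself.

A strict entropy has the proper loss
$$
\lp(\eta)=C(\eta)+(1-\eta)C'(\eta),\qquad
\lm(\eta)=C(\eta)-\eta C'(\eta).
$$
Its regret for predicting $q$ when the truth is $\eta$ is
$D_C(\eta,q)=C(q)+(\eta-q)C'(q)-C(\eta)$. Passing from $C$ to $\Cb$
replaces $a$, $b$, $S(v)$ by $a$, $b/\beta$, $S(\beta v)$. So by Lemma
\ref{lem:curve}, the map $S$ belonging to $\Cb$ satisfies
\begin{equation}\label{eqn:param}
S(v)=\lp(\eta)\quad\mbox{and}\quad S'(v)=-\beta\,\frac{1-\eta}{\eta}
\qquad\mbox{at } v=\lm(\eta)/\beta .
\end{equation}

We consider existence of a potential in \ref{sec:skew}, uniqueness in
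\ref{sec:rigid}, and regularity and convexity in \ref{sec:series}.

\subsection{Skewed entropies}
\label{sec:skew}

\begin{defn}
An entropy $C$ is {\em skewed} if $C(\eta)>C(1-\eta)$ for all
$\eta\in(\frac12,1)$.
\end{defn}

A skewed entropy has $a\le b$, so that (\ref{eqn:end}) only excludes the
case $a<b=\infty$.

\begin{thm}\label{thm:skew}
Let $C$ be a strict entropy and $\g>1$. The following are equivalent.
\bd
\item[(a)] $(\phi,1,\g)$ induces $C$ for some potential $\phi$.
\item[(b)] $C$ is skewed and (\ref{eqn:end}) holds.
\item[(c)] (\ref{eqn:end}) holds and $S^n(v)\to c$ for every $v\in(0,b)$.
\ed
\end{thm}

\begin{proof}
Assume (a). Lemma \ref{lem:schr} gives (\ref{eqn:end}). Fix
$\eta\in(\frac12,1)$. By (\ref{eqn:schr}) and (\ref{eqn:param}), there is
a $t$ with $(\phi(t),\phi(-\g t))=(\lp(\eta),\lm(\eta))$, so that
$C(\eta)=\eta\phi(t)+(1-\eta)\phi(-\g t)$. If $t>0$, then
$\phi(-t/\g)<\phi(-\g t)$, and the score $-t/\g$ gives
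$$
C(1-\eta)\le(1-\eta)\phi(-t/\g)+\eta\phi(t)<C(\eta).
$$
If $t<0$, then $\phi(t)>\phi(-\g t)$, and the score $t$ gives
$$
C(1-\eta)\le(1-\eta)\phi(t)+\eta\phi(-\g t)<C(\eta).
$$
If $t=0$, then $C(\eta)=\phi(0)\ge\max C$, so $\eta$ is the unique
maximizer of $C$. In each case $C(1-\eta)<C(\eta)$, which proves (b).

Assume (b). Let $v\in(c,b)$ and $u=S(v)<c$, so that
$\eta u+(1-\eta)v\ge C(\eta)$ for all $\eta$. We claim that
$$
\eta v+(1-\eta)u>C(\eta),\qquad 0<\eta\le1 .
$$
For $\eta>\frac12$ the left side exceeds $\eta u+(1-\eta)v$. For
$\eta<\frac12$ it is at least $C(1-\eta)>C(\eta)$. Equality at
$\eta=\frac12$ would give $C'(\frac12)=u-v<0$, whereas skewness implies
$C'(\frac12)\ge0$. The claim follows.

The supremum defining $S(u)$ is attained, so the claim gives $S(u)<v$.
Hence $c<S^2(v)<v$ on $(c,b)$. The sequence $S^{2n}(v)$ therefore
decreases to a fixed point of $S^2$, which must be $c$. Since $S$ is
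continuous and maps $(0,c)$ into $(c,b)$, we obtain (c).

Assume (c). The map $R=S^2$ is continuous and strictly increasing, and (c)
forces $v<R(v)<c$ on $(0,c)$. Fix $v_0\in(0,c)$, and let $\sigma$ be
affine on $[v_0,R(v_0)]$ with end values $1$ and $\g^{-2}$. Each point of
$(0,c)$ is an image or a preimage, under an iterate of $R$, of exactly one
point of $[v_0,R(v_0))$. So the rule $\sigma\circ R=\g^{-2}\sigma$ extends
$\sigma$ to a continuous, strictly decreasing function on $(0,c)$ with
$\sigma(c-)=0$. Set $\sigma(c)=0$, and $\sigma(v)=-\g\sigma(S(v))$ for
$v\in(c,b)$. This is a continuous, strictly decreasing solution of
(\ref{eqn:schr}), and Lemma \ref{lem:schr}, part 2, gives (a).
\end{proof}

\subsection{The entropy determines the loss}
\label{sec:rigid}

The potential just constructed involves an arbitrary choice on an
interval, and $\g$ was arbitrary as well. Differentiability of $\phi$ at
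the single point $0$ removes both freedoms.

\begin{thm}\label{thm:rigid}
Let $\phi$ be a regular potential and let $(\phi,1,\g)$ induce $C$. Assume
that $\phi$ is convex or that $C$ is strict.
\bd
\item[1.] $S'(c)=-1/\g$. Equivalently,
\begin{equation}\label{eqn:mode}
\g/(1+\g)\mbox{ is the only maximizer of }C.
\end{equation}
\item[2.] If $\g>1$, then $S^n(v)\to c$ and
\begin{equation}\label{eqn:koenigs}
\phi^{-1}(v)=\frac1{\phi'(0)}\lim_{n\to\infty}(-\g)^n\,(S^n(v)-c),
\qquad 0<v<b .
\end{equation}
Hence any two such losses inducing $C$ are equivalent.
\ed
\end{thm}

\begin{proof}
By Lemma \ref{lem:schr}, $\sigma=\phi^{-1}$ solves (\ref{eqn:schr}).
Taking $v=c$ gives $\sigma(c)=0$, that is, $\phi(0)=c$. Differentiating
$S(v)=\phi(-\sigma(v)/\g)$ at $c$ gives $S'(c)=-1/\g$. The equivalence
with (\ref{eqn:mode}) is Lemma \ref{lem:curve}, part 3, at $v=c$.

For $\g>1$, iteration gives $S^n(v)=\phi((-\g)^{-n}\sigma(v))$, and
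(\ref{eqn:koenigs}) follows from the definition of $\phi'(0)$. On the
active interval, $\phi(t)$ and $\phi(-\g t)$ take values in $(0,b)$, so
(\ref{eqn:koenigs}) determines the loss there up to the factor $\phi'(0)$.
\end{proof}

In particular, a calibrated convex loss can be read off from $H_L$.

\begin{cor}\label{cor:H}
Let $L$ and $\tilde L$ be CC uneven margin losses with convex regular
potentials, and suppose $H_L=H_{\tilde L}$. Then both have
$\g=1/\beta=H_L(1)/H_L(0)$. If this number is not $1$, the losses are
equivalent.
\end{cor}

\begin{proof}
Calibration gives $\beta=1/\g$, and (\ref{eqn:H}) gives $H_L(1)=\phi(0)$
and $H_L(0)=\beta\phi(0)$. So $H_L$ determines $\beta$, $\g$,
$C_L(\eta,0)$, and then $C_L^*$. Apply Theorem \ref{thm:rigid} after the
two reductions.
\end{proof}

For a strict entropy, the cost parameter fixes both $\beta$ and $\g$.

\begin{cor}\label{cor:link}
Let $L=(\phi,\beta,\g)$ have a regular potential and induce a strict
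entropy $C$. Then $L(y,t)=\ell_y(F(t))$ on the active interval, where $F$
is an increasing homeomorphism onto $(0,1)$. The loss is $\al$-CC exactly
for $\al=F(0)$, and
\begin{equation}\label{eqn:bg}
H_{L,\al}(\eta)=D_C(\eta,\al),\qquad
\beta=\frac{\lm(\al)}{\lp(\al)},\qquad
\g=\frac{\al\,\lp(\al)}{(1-\al)\,\lm(\al)} .
\end{equation}
\end{cor}

\begin{proof}
The representation follows from Lemma \ref{lem:schr} for $\Cb$ and from
(\ref{eqn:param}), with $F=\lp^{-1}\circ\phi$. By strict concavity,
$D_C(\eta,q)$ increases strictly as $q$ moves away from $\eta$ in either
direction. Scores outside the active interval do no better than its
endpoints. This gives the statements about calibration and $H_{L,\al}$.
The formula for $\beta$ comes from $t=0$. The formula for $\g$ comes from
$S'(c)=-1/\g$ and (\ref{eqn:param}).
\end{proof}

\subsection{Regular and convex potentials}
\label{sec:series}

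For a decreasing convex function $f$, let $|f'|$ denote the geometric mean
of the absolute values of its two one-sided derivatives. Given $\g>1$ and
an entropy satisfying (\ref{eqn:end}), define
$$
\lambda(v)=\ln\big(\g\,|S'|(v)\big),\qquad
G(v)=\sum_{n=0}^\infty\lambda(S^n(v)),\qquad 0<v<b .
$$
The function $\lambda$ is nonincreasing. Under (\ref{eqn:mode}) it
vanishes at $c$, so the series alternates. Wherever it converges,
$G=\lambda+G\circ S$.

\begin{thm}\label{thm:series}
Let $C$ be an entropy and $\g>1$.
\bd
\item[1.] $(\phi,1,\g)$ induces $C$ for some convex regular potential if
and only if (\ref{eqn:end}) and (\ref{eqn:mode}) hold and $G$ converges on
$(0,b)$ to a nonincreasing function, which is bounded below if $b<\infty$.
\item[2.] Let $C$ be strict. Then $(\phi,1,\g)$ induces $C$ for some
regular potential if and only if $C$ is skewed, (\ref{eqn:end}) and
(\ref{eqn:mode}) hold, and $G$ converges at some $v\ne c$.
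\ed
In both cases $\phi^{-1}(v)=\phi'(0)^{-1}\int_c^v e^{G(u)}\,du$ on $(0,b)$.
\end{thm}

\begin{proof}
We begin with necessity in part 1. Conditions (\ref{eqn:end}) and
(\ref{eqn:mode}) come from Lemma \ref{lem:schr} and Theorem
\ref{thm:rigid}. A convex potential is unbounded, so $\sigma=\phi^{-1}$ is
convex and strictly decreasing on all of $(0,\infty)$. Its one-sided
derivatives are therefore finite and negative. From (\ref{eqn:schr}),
\begin{equation}\label{eqn:chain}
\sigma'_{\mp}(S(v))\,S'_{\pm}(v)=-\sigma'_{\pm}(v)/\g .
\end{equation}
Multiplying these two identities gives
$\lambda(v)=\ln|\sigma'|(v)-\ln|\sigma'|(S(v))$, so the series telescopes.
Now $S^n(v)\to c$, and $|\sigma'|$ is continuous at $c$ because $\sigma$
is convex and differentiable there. Hence
$G(v)=\ln|\sigma'|(v)-\ln|\sigma'(c)|$. This is nonincreasing, and is
bounded below on $(0,b)$ if $b<\infty$.

For sufficiency in part 1, put $\sigma(v)=-\int_c^ve^{G}$, a convex and
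strictly decreasing function. Both $\sigma$ and $\sigma\circ S$ are
locally Lipschitz and vanish at $c$. Outside a countable set,
\begin{equation}\label{eqn:check}
(\sigma\circ S)'=e^{G\circ S}\,|S'|=e^{G}/\g=-\sigma'/\g .
\end{equation}
Thus (\ref{eqn:schr}) holds. Since $S'(c)=-1/\g$, (\ref{eqn:chain}) at
$v=c$ shows that $\sigma$ is differentiable at $c$. Lemma \ref{lem:schr},
part 2, now supplies a convex regular potential.

In part 2, the conditions other than convergence are necessary by Theorems
\ref{thm:skew} and \ref{thm:rigid}, so we assume them. Then $S$ is
continuously differentiable and all its orbits tend to $c$. The sum of the
first $n$ terms of $G$ is $G_n=\ln(\g^n|(S^n)'|)$. Fix $v\ne c$, and let
$J$ be the closed interval between $v$ and $S^2(v)$. The intervals
$S^n(J)$, $n\ge0$, have disjoint interiors, and together with $c$ they
form a compact neighborhood of $c$. Since $\lambda$ is monotone, its
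oscillations over these intervals have a finite sum. Therefore
$G_n-G_n(v)$ converges uniformly on $J$.

If a regular potential exists, then by (\ref{eqn:koenigs})
$$
e^{G_n(v)}\int_Je^{G_n(u)-G_n(v)}\,du=\g^n\,|S^n(v)-S^{n+2}(v)|
\;\longrightarrow\;(1-\g^{-2})\,|\phi'(0)\,\phi^{-1}(v)| .
$$
This limit is positive and finite, as is the limit of the integral. So
$G_n(v)$ converges.

Conversely, if $G_n(v)$ converges, then $G_n\to G$ uniformly on $J$. The
identity $G\circ S^n=G-G_n$ shows that $G$ exists and is continuous on
each $S^n(J)$, and that $\sup_{S^n(J)}|G|\to0$. So $G$ is continuous on a
neighborhood of $c$. Every orbit enters the interior of this neighborhood,
so $G$ is continuous on $(0,b)$. By (\ref{eqn:check}),
$\sigma(v)=-\int_c^ve^G$ solves (\ref{eqn:schr}), and $\sigma'(c)=-1$.
Lemma \ref{lem:schr}, part 2, supplies a regular potential.

The formula for $\phi^{-1}$ holds for the potentials just constructed, and
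hence for all by Theorem \ref{thm:rigid}.
\end{proof}

Convergence of $G$ can fail only if $C$ is extremely flat at its maximum.
With $\al=\g/(1+\g)$, put
$\nu(\eps)=\min\{c-C(\eta):|\eta-\al|=\eps\}$. In view of
(\ref{eqn:bg}), this is the function $\nu_{L,\al}$ whose convex envelope
is the regret bound of \citet{scott10}.

\begin{cor}\label{cor:nu}
Let $C$ be strict and skewed, and suppose (\ref{eqn:end}) and
(\ref{eqn:mode}) hold with $\g>1$. If $\ln(1/\nu(\eps))$ is integrable
near $\eps=0$, then $(\phi,1,\g)$ induces $C$ for some regular potential.
\end{cor}

\begin{proof}
Fix $v\ne c$. Since $S^n(v)\to c$ and $|S'(c)|<1$, we have
$|S^n(v)-c|\le Mq^n$ for some $M$ and some $q\in(0,1)$. Write
$S^n(v)=\lm(\eta_n)$. Then $\eta_n\to\al$, and by (\ref{eqn:param}) the
$n$th term of $G(v)$ is $\logit\al-\logit\eta_n$. Moreover
$$
\nu(|\eta_n-\al|)\le c-C(\eta_n)
=\eta_n(c-S^{n+1}(v))+(1-\eta_n)(c-S^n(v))\le Mq^n .
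$$
As $\nu$ is increasing, the number of $n$ with $|\eta_n-\al|>\eps$ is at
most $1+\ln^+(M/\nu(\eps))/\ln(1/q)$. Integrating over $\eps$ shows that
$\sum_n|\eta_n-\al|<\infty$. So $G(v)$ converges.
\end{proof}

\section{Universality}
\label{sec:univ}

We now let $\beta$ vary. Call an entropy {\em smooth} if $w=-C''$ exists
and is continuous and positive on $(0,1)$. The function $w$ is the weight
function of the proper loss \citep{buja05,reid10}, and
$\lp'=-(1-\eta)w$, $\lm'=\eta w$. Our first result says that no symmetry
of any kind is needed for a proper loss to be an uneven margin loss.

\begin{thm}\label{thm:global}
Let $C$ be a smooth entropy with $0<m\le w\le M<\infty$. For every
$\beta<(m/M)^3$ there are $\g>1$ and a regular potential $\phi$ such that
$(\phi,\beta,\g)$ induces $C$. Every sufficiently large $\g$ arises in
this way.
\end{thm}

\begin{proof}
We have $\lp(\eta)=\int_\eta^1(1-q)w(q)\,dq$ and
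$\lm(\eta)=\int_0^\eta qw(q)\,dq$. The endpoint slopes of $\Cb$ are finite
and satisfy $a\le M/2<m/(2\beta)\le b$, so (\ref{eqn:end}) holds. By
(\ref{eqn:param}), in the coordinate $\eta$ the map $S$ of $\Cb$ becomes
the map $\rho$ defined by
$$
\sqrt{2\lm(\rho(\eta))}=\sqrt\beta\,\sqrt{2\lp(\eta)} .
$$
The bounds on $w$ give
$$
\Big|\big(\sqrt{2\lp}\big)'\Big|=\frac{(1-\eta)w}{\sqrt{2\lp}}
\le\frac M{\sqrt m},\qquad
\big(\sqrt{2\lm}\big)'=\frac{\eta w}{\sqrt{2\lm}}\ge\frac m{\sqrt M}.
$$
Therefore $|\rho'|\le\sqrt\beta\,(M/m)^{3/2}<1$. So all orbits converge to
the fixed point $\al$ of $\rho$, and $\Cb$ is skewed by Theorem
\ref{thm:skew}. Put $\g=1/|S'(c)|=1/|\rho'(\al)|>1$, so that
(\ref{eqn:mode}) holds for $\Cb$. Since $\Cb$ is smooth, its function
$\nu$ is of order $\eps^2$, and Corollary \ref{cor:nu} applies.

By (\ref{eqn:bg}), $\g$ depends continuously on $\beta$. By the bound on
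$\rho'$, it tends to infinity as $\beta\to0$. This proves the last
statement.
\end{proof}

The second result obtains a convex potential, at the price of restricting
$\eta$ to a compact interval.

\begin{thm}\label{thm:local}
Let $C$ be a smooth entropy, let $Q\subset(0,1)$ be a compact interval,
and let $\al\in Q$. There is a $\g_0\ge1$ with the following property. For
every $\g>\g_0$ there are an $\al$-CC loss $L=(\phi,\beta,\g)$ with a
convex regular potential, and an increasing map $q\mapsto t_q$ with
$t_\al=0$, such that
$$
C_L(\eta,t_q)-C_L^*(\eta)=D_C(\eta,q)\qquad\mbox{for all }\eta,q\in Q .
$$
In particular $H_{L,\al}=D_C(\cdot,\al)$ on $Q$. One may take $\g_0\to1$
as $Q$ shrinks to $\al$.
\end{thm}

\begin{proof}
Put $r=\al/(1-\al)$ and use the coordinate $s=\logit q-\logit\al$. Let
$I=[-N,N]$ contain the image of $Q$ in its interior. Define
$$
A(s)=\lp(\al)-\lp(q),\qquad B(s)=(\lm(q)-\lm(\al))/r .
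$$
Then $A(0)=B(0)=0$, $A'>0$, and $B'=e^sA'$. Set
$\g_0=\max_IA'/\min_IB'$. This is at least $1$ and tends to $1$ as
$N\to0$. Let $\g>\g_0$ and $\beta=r/\g$.

Since $|A|/\g<N\min_IB'$ on $I$, the equation $\g B(\rho(s))=-A(s)$
defines a map $\rho:I\to I$. It satisfies $\rho(0)=0$ and
$-\g_0/\g\le\rho'<0$. Hence the series
$$
g(s)=\sum_{n\ge0}\rho^n(s)=\sum_{n\ge0}(\mathrm{id}+\rho)(\rho^{2n}(s))
$$
converges uniformly. Its sum is increasing, because $\mathrm{id}+\rho$ and
$\rho^2$ are increasing. Put $\tau(s)=\int_0^sB'e^{-g}$. Using
$g(\rho(s))=g(s)-s$, we find
$$
(\tau\circ\rho)'(s)=-\g^{-1}A'(s)\,e^{s-g(s)}=-\tau'(s)/\g ,
$$
so that $\tau=-\g\,\tau\circ\rho$.

Define $\phi_0$ on the interval $-\g\tau(I)$ by
$\phi_0(-\g\tau(s))=\g B(s)$. Its derivative at $-\g\tau(s)$ is
$-e^{g(s)}$, so $\phi_0$ is decreasing and convex. Also
$$
\phi_0(\tau(s))=\phi_0(-\g\tau(\rho(s)))=\g B(\rho(s))=-A(s).
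$$
Extend $\phi_0$ to $\reals$ by its end tangents, and let
$\phi=\max(\phi_0+d,0)$, with $d$ so large that $\phi>0$ on $-\g\tau(I)$.
This is a convex regular potential, and $L$ is $\al$-CC because
$\beta\g=r$.

With $t_q=\tau(s)$ we have $L(1,t_q)=d-A(s)$ and
$L(-1,t_q)=\beta d+rB(s)$. These differ from $\lp(q)$ and $\lm(q)$ by
constants. Hence $C_L(\eta,t_q)-C_L(\eta,t_\eta)=D_C(\eta,q)\ge0$. For
$\eta\in Q$ the score $t_\eta$ is thus a local minimizer of the convex
function $C_L(\eta,\cdot)$, and so a global one. The statement about
$H_{L,\al}$ follows from (\ref{eqn:H}).
\end{proof}

For a margin loss, $H_L$ is symmetric about $\frac12$. Theorem
\ref{thm:local} shows that for any fixed $\g>1$, however close to $1$, no
local identity takes the place of this symmetry. Section \ref{sec:sig}
shows that the two theorems cannot be combined into one.

\section{Examples}
\label{sec:ex}

We consider four examples. The first three have convex potentials and the
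last has none.

\subsection{Hinge, squared error, and exponential losses}

By Corollary \ref{cor:H}, for $\g\ne1$ each of the three convex losses
treated by \citet{scott10} is identified by its function $H_L$ among all
CC uneven margin losses with convex regular potentials.

More can be said for the exponential loss. It induces a multiple of
$C(\eta)=\eta^r(1-\eta)^{1-r}$, where $r=\g/(1+\g)$. Here $\Cb$ is a
multiple of $C$ for every $\beta$. By Theorem \ref{thm:rigid}, if
$r\ne\frac12$ then the only regular potentials inducing $C$, for any
$\beta$ and $\g$, are $\phi(t)=k_1e^{-k_2t}$ with $k_1,k_2>0$. For
$r=\frac12$ there are many others. One given by \citet{nguyen09} equals
$1-t$ for $t\le0$ and $1/(1+t)$ for $t>0$.

\subsection{Symmetric proper losses}

A symmetric proper loss is a margin loss when the zero of the score is
placed at probability $\frac12$. The next result places it at an arbitrary
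cost $\al$. Write $\ell(s)=\lp(1/(1+e^{-s}))$ for the partial loss as a
function of the log-odds, and put $h=-\ell'/\ell$.

\begin{thm}\label{thm:sym}
Let $C$ be a smooth entropy with $C(\eta)=C(1-\eta)$, and suppose $h$ is
strictly increasing. For every $\al\ne\frac12$ there is, up to
equivalence, exactly one $\al$-CC uneven margin loss with a regular
potential that induces $C$. The potential can be taken convex, and
$\g=h(-s_\al)/h(s_\al)$, where $s_\al=\logit\al$.
\end{thm}

\begin{proof}
By exchanging labels, assume $\al<\frac12$. Corollary \ref{cor:link}
forces the values of $\beta$ and $\g$ in (\ref{eqn:bg}), and $\beta<1$.
The endpoint slopes of $\Cb$ are $a=\sup\ell$ and $b=a/\beta$, so
(\ref{eqn:end}) holds, and (\ref{eqn:mode}) follows from
(\ref{eqn:param}).

Use the increasing coordinate $v=\ell(-s)/\beta$. In it $S$ becomes the
map $\rho$ with $\ell(-\rho(s))=\beta\ell(s)$, whose fixed point is
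$s_\al$. Since $\beta<1$, we have $-\rho(s)>s$. Logarithmic
differentiation then gives
$$
\rho'(s)=-\frac{h(s)}{h(-\rho(s))}\in(-1,0).
$$
At $s=s_\al$ this yields the formula for $\g$, and $\g>1$. It also shows
that $\rho$ is a strict contraction of every compact interval centered at
$s_\al$.

By (\ref{eqn:param}), $\lambda=s_\al-s$. So in this coordinate
$G(s)=\sum_n(s_\al-\rho^n(s))$. The series converges, and pairing
consecutive terms shows that $G$ is decreasing. If $b<\infty$, then
$\ell(-\rho(s))\le\beta\sup\ell<\sup\ell$, so $\rho$ is bounded above. In
that case
$$
G(s)=2s_\al-s-\rho(s)+G(\rho^2(s))\ge2s_\al+G(\sup\rho).
$$
Theorem \ref{thm:series}, part 1, gives a convex potential, and the loss
is $\al$-CC because $\beta\g=\al/(1-\al)$. Theorem \ref{thm:rigid} gives
uniqueness.
\end{proof}

The hypothesis holds for the symmetric beta family
$w=(\eta(1-\eta))^{\theta-1}$ of \citet{buja05} whenever
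$\theta>-\frac12$. Indeed, $-\ell'(s)=e^{\theta s}(1+e^s)^{-2\theta-1}$ is
then strictly log-concave, so
$1/h(s)=\int_0^\infty\ell'(s+u)/\ell'(s)\,du$ is strictly decreasing. The
boundary case $\theta=-\frac12$ is the exponential loss, for which $\g=1$
at every $\al$.

\subsection{Uneven log loss}
\label{sec:log}

The case $\theta=0$ is the Shannon entropy, with $\lp(\eta)=-\ln\eta$ and
$\lm(\eta)=-\ln(1-\eta)$. Here $a=b=\infty$, so the active interval is
$\reals$. By Corollary \ref{cor:link}, a loss with a regular potential
induces this entropy exactly when it is a negative log-likelihood,
\begin{equation}\label{eqn:lik}
L(1,t)=-\ln F(t),\qquad L(-1,t)=-\ln(1-F(t)),
\end{equation}
for a continuous distribution function $F$.

\begin{cor}\label{cor:log}
For every $\g\ne1$ there is, up to rescaling the score, exactly one loss
$(\phi,\beta,\g)$ with a regular potential that has the form
(\ref{eqn:lik}). It is convex and $\al$-CC, where
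$$
\g=\frac{\al\ln\al}{(1-\al)\ln(1-\al)},\qquad
\beta=\frac{\ln(1-\al)}{\ln\al}.
$$
Its inverse link $F=e^{-\phi}$ satisfies $F(t)+F(-\g t)^\beta=1$.
\end{cor}

\begin{proof}
The formulas are (\ref{eqn:bg}). By Theorem \ref{thm:sym}, $\g$ is a
strictly decreasing function of $\al$, and its limits at $0$ and $1$ are
$\infty$ and $0$. So each $\g\ne1$ corresponds to exactly one
$\al\ne\frac12$, and Theorem \ref{thm:sym} applies. The equation for $F$
restates $L(-1,t)=\beta\phi(-\g t)$.
\end{proof}

For $\g=1$, in contrast, every symmetric link gives a margin loss. As
$\al\to0$ the corollary gives $\g\sim\ln(1/\al)$. For example, the cost
parameter $\al=0.01$ corresponds to $\g\approx4.6$.

Suppose $k=1/\beta\ge2$ is an integer. Applying the equation for $F$ twice
gives $F(\g^2t)=P(F(t))$, where $P(x)=(1-(1-x)^k)^k$. Consider the
complete $k$-ary tree of depth $2n$ with independent uniform values on
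$[0,1]$ at the leaves, and with levels that alternately take maxima and
minima, starting with a maximum at the root. The root value $W_n$ has
distribution function $P^n$, the $n$th iterate of $P$. Hence
$$
\Pr\{\g^{2n}(W_n-\al)\le t\}
=F\big(\g^{2n}F^{-1}(\al+\g^{-2n}t)\big)\longrightarrow F(t/F'(0)).
$$
So, up to scale, $F$ is the limit law found by \citet{alikhan05} and
studied further by \citet{alsmeyer07}. The binary tree corresponds to
$\al=(3-\sqrt5)/2$ and $\g=\sqrt5-1$.

One might expect to recover logistic regression as $\g\downarrow1$. This
does not happen. We show in Appendix \ref{app:log} that, with the
normalization $\phi'(0)=-1$, the links $F^{-1}$ converge to an increasing
solution $t(\eta)$ of
\begin{equation}\label{eqn:ode}
\big(\eta\ln\eta-(1-\eta)\ln(1-\eta)\big)\,t'(\eta)=\kappa\,t(\eta),
\qquad \kappa=2(1-\ln2)\approx0.614 .
\end{equation}
As $\eta\to1$, such a solution grows like $(\logit\eta)^{\kappa+o(1)}$. It
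is therefore neither the logit nor the probit link.

\subsection{An entropy with no convex potential}
\label{sec:sig}

With $p=\eta(1-\eta)$, let
$$
C(\eta)=p-p^{5/2}+(2\eta-1)p^4 .
$$
Writing $z=2\eta-1$, we compute
$$
w=2+\sqrt p\,\big(\tfrac{15}4-20p\big)+\tfrac38\,z(1-z^2)^2(1-3z^2).
$$
The last two terms are at most $\frac58$ and $\frac34$ in absolute value.
So $C$ satisfies the hypotheses of Theorems \ref{thm:global} and
\ref{thm:local}. It is skewed, $C'(\frac12)>0$, and $a=b=1$. By Corollary
\ref{cor:nu} it is induced with $\beta=1$ by a regular potential. By Lemma
\ref{lem:schr}, this potential maps $\reals$ onto $(0,1)$, as a sigmoid
does.

\begin{thm}\label{thm:nocvx}
No loss $(\phi,\beta,\g)$ with a convex regular potential induces this
entropy.
\end{thm}

\begin{proof}
If $\g=1$, then $\Cb$ is symmetric. Comparing its endpoint slopes gives
$\beta=1$, which contradicts skewness of $C$. The rest of the proof uses
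only that $C$ is smooth, that $a=b=1$, and that
$w=2+\frac{15}4\sqrt\delta+O(\delta)$ at distance $\delta$ from either
endpoint. These facts also hold for $C(1-\cdot)$, so we may assume $\g>1$.

We work with $\Cb$, for which $a=1$ and $b=1/\beta$. Since $\phi$ is
unbounded, Lemma \ref{lem:schr} gives $t^*<\infty$ and $a<b$. Thus
$\beta<1$. By Theorem \ref{thm:series}, $G$ is nonincreasing. Then
$G\circ S$ is nondecreasing, and $G=\lambda+G\circ S$ shows that the
increments of $G$ are no larger in absolute value than those of $\lambda$.
In particular, $G$ is Lipschitz near the interior point $a$ of $(0,b)$.

As $\delta\to0$, both $\lm(\delta)$ and $\lp(1-\delta)$ equal
$\delta^2(1+\frac32\sqrt\delta+O(\delta))$. Let $v=\lm(1-\delta)/\beta$,
and define $\delta'$ by $S(v)=\lm(\delta')/\beta$. By (\ref{eqn:param}),
$\lm(\delta')=\beta\lp(1-\delta)$, and so
$$
\ln(\delta'/\delta)=\tfrac12\ln\beta+\tfrac34(1-\beta^{1/4})\sqrt\delta
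+O(\delta).
$$
Again by (\ref{eqn:param}),
$\lambda(v)+\lambda(S(v))=2\ln(\beta\g)-\ln(\delta'/\delta)+O(\delta)$,
and $S^2(v)=\lp(\delta')=a+O(\delta)$. Hence
$$
G(v)=\lambda(v)+\lambda(S(v))+G(S^2(v))
=G(b-)-\tfrac34(1-\beta^{1/4})\sqrt\delta+O(\delta).
$$
So $G(v)<G(b-)$ for $v$ close to $b$, which is impossible for a
nonincreasing function.
\end{proof}

\section{Discussion}
\label{sec:disc}

Within the family (\ref{eqn:uml}), ordinary margin losses are the
degenerate case. When $\g=1$, the map $S$ must be an involution. This
constrains the entropy at every point and leaves the potential largely
free. When $\g>1$, the map $S$ need only attract every point to $c$. The
constraint on the entropy becomes an inequality, and a regular potential
is determined by its slope at zero.

This has a bearing on the design of losses. One can fix $\phi$ and tune
$\g$, which changes the underlying proper loss. Alternatively, one can fix
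the proper loss and the cost parameter. Then (\ref{eqn:bg}) and
(\ref{eqn:koenigs}) leave nothing to tune but the scale of the score, and
Theorem \ref{thm:series} tells whether the result is convex. Our results
concern conditional risks only. For a restricted class of decision
functions the link affects the approximation error, and we do not claim
that the link selected here is the best one.

Two questions remain. Theorem \ref{thm:skew} assumes a strict entropy, so
it does not classify the entropies with corners, such as that of the
uneven sigmoid loss, that nonconvex potentials can induce. It would also
be interesting to know whether rigidity persists with more than two
classes, where (\ref{eqn:schr}) would be replaced by a linearization
problem in several variables.

\appendix

\section{Lemmas}

For an entropy $C$, let
$$
K=\{(u,v):\eta u+(1-\eta)v\ge C(\eta)\mbox{ for all }\eta\in[0,1]\}
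\subset[0,\infty)^2,
$$
and let $\Gamma=\{(S(v),v):0<v<b\}\subset K$. The first lemma collects
standard facts of convex duality.

\begin{lemma}\label{lem:curve}
Let $C$ be an entropy.
\bd
\item[1.] $S$ is a decreasing convex bijection from $(0,b)$ to $(0,a)$,
and $S(c)=c$.
\item[2.] $C(\eta)=\inf\{\eta u+(1-\eta)v:(u,v)\in\Gamma\}$ for all
$\eta\in[0,1]$.
\item[3.] For $v\in(0,b)$, the set
$E(v)=\{\eta:\eta S(v)+(1-\eta)v=C(\eta)\}$ is a nonempty subset of
$(0,1)$. It consists of those $\eta$ for which $-(1-\eta)/\eta$ is a
subgradient of $S$ at $v$. The set $E(c)$ is the set of maximizers of $C$.
\item[4.] If $C$ is strict, then $\lm$ is an increasing homeomorphism from
$(0,1)$ to $(0,b)$, and $S$ is continuously differentiable, with
$S(\lm(\eta))=\lp(\eta)$ and $S'(\lm(\eta))=-(1-\eta)/\eta$.
\ed
\end{lemma}

\begin{proof}
{\bf 1.} Define $S(v)$ by the same supremum for all $v>0$, so that
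$(u,v)\in K$ if and only if $u\ge S(v)$. The quotient in the supremum is
negative near $\eta=0$ and is zero at $\eta=1$. So the supremum is
attained, finite and nonnegative. As a supremum of nonincreasing affine
functions, $S$ is convex and nonincreasing.

Since $a=\sup C(\eta)/\eta$ and $b=\sup C(\eta)/(1-\eta)$, we have
$S(0+)=a$, and $S(v)>0$ exactly when $v<b$. Exchanging the coordinates in
the finiteness argument shows that for each $u>0$ some $(u,v)$ lies in
$K$. Hence $\inf S=0$, and by convexity $S$ decreases strictly from $a$ to
$0$ on $(0,b)$. Finally, $S(c)-c=\sup_\eta(C(\eta)-c)/\eta=0$.

{\bf 2.} For $\eta\in(0,1)$, a supporting line of $C$ at $\eta$ gives a
point $(u,v)\in K$ with $\eta u+(1-\eta)v=C(\eta)$. Every point of $K$ is
coordinatewise at least some point of the closure of $\Gamma$. This proves
the formula on $(0,1)$. At the endpoints both sides vanish.

{\bf 3.} The set $E(v)$ is nonempty because the supremum is attained. It
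omits $0$ and $1$ because $v$ and $S(v)$ are positive. By part 2,
$\eta\in E(v)$ if and only if $v$ minimizes
$v'\mapsto\eta S(v')+(1-\eta)v'$, which is the subgradient condition. The
last statement follows from $S(c)=c$.

{\bf 4.} For $\eta\in(0,1)$, the tangent to $C$ at $\eta$ takes the values
$\lm(\eta)$ and $\lp(\eta)$ at $0$ and $1$. By strict concavity both are
positive, and $\lm$ is strictly increasing. Also
$\lm(\eta)<C(\eta)/(1-\eta)\le b$, and $S(\lm(\eta))=\lp(\eta)$ by the
definition of $S$. Conversely, if $\eta\in E(v)$, then $(S(v),v)$ defines
a supporting line at $\eta$. This must be the tangent, so $v=\lm(\eta)$.
Thus $\lm$ is an increasing bijection onto $(0,b)$ and
$E(\lm(\eta))=\{\eta\}$. The formula for $S'$ follows from part 3.
\end{proof}

\begin{lemma}\label{lem:schr}
Let $C$ be an entropy.
\bd
\item[1.] Let $\phi$ be a potential, let $\g>0$, and suppose $(\phi,1,\g)$
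induces $C$. Assume that $\phi$ is convex or that $C$ is strict. Then
$\sigma=\phi^{-1}$ satisfies (\ref{eqn:schr}), and
$$
a=\phi(-t^*/\g),\qquad b=\phi(-\g t^*),
$$
where $\phi(-\infty)=\sup\phi$. In particular, (\ref{eqn:end}) holds if
$\g>1$.
\item[2.] Let $\g>1$, assume (\ref{eqn:end}), and let $\sigma$ be a
continuous, strictly decreasing solution of (\ref{eqn:schr}) on $(0,b)$.
Then $\sigma^{-1}$ extends to a potential $\phi$ such that $(\phi,1,\g)$
induces $C$. If $\sigma$ is convex, and $\sigma'(b-)<0$ in case
$b<\infty$, then $\phi$ can be taken convex.
\ed
\end{lemma}

\begin{proof}
Write $\Phi(t)=(\phi(t),\phi(-\g t))$.

{\bf 1.} Note that $\Phi(t)\in K$ for all $t$. Fix $(u,v)\in\Gamma$ and
$\eta\in E(v)$. We first find scores $t_n$ with $\Phi(t_n)\to(u,v)$.

If $C$ is strict, take a minimizing sequence for $C_L(\eta,\cdot)$. Since
$\eta\in(0,1)$, the points $\Phi(t_n)$ are bounded. Each of their limit
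points defines a supporting line of $C$ at $\eta$. There is only one such
line, so the limit is $(u,v)$.

If $\phi$ is convex, the set of points that are coordinatewise at least
some $\Phi(t)$ is convex. By separation, its closure is $K$. So there are
$t_n$ such that $\Phi(t_n)$ converges to a point $(u',v')\in K$ with
$u'\le u$ and $v'\le v$. But
$\eta u'+(1-\eta)v'\ge C(\eta)=\eta u+(1-\eta)v$, so $(u',v')=(u,v)$.

Since $u,v>0$ and $\phi(+\infty)=0$, the sequence $t_n$ is bounded. Hence
$\Phi(t)=(u,v)$ for some $t$. This says $\sigma(S(v))=t$ and
$\sigma(v)=-\g t$, which is (\ref{eqn:schr}). The formula for $a$ follows
on letting $v\downarrow0$ in $S(v)=\phi(-\sigma(v)/\g)$. The formula for
$b$ follows on letting $v\uparrow b$ in $v=\phi(-\g\sigma(S(v)))$.

{\bf 2.} We have $\sigma(c)=0$, so $t^*:=\sigma(0+)$ is positive. Taking
limits in (\ref{eqn:schr}) gives $\sigma(a-)=-t^*/\g$ and
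$\sigma(b-)=-\g t^*$. If $a=b$, this forces $t^*=\infty$, and
$\phi=\sigma^{-1}$ is already defined on $\reals$. If $a<b<\infty$, then
$t^*=-\g\sigma(a)$ is finite. In that case extend $\sigma^{-1}$ by zero on
$[t^*,\infty)$, and continuously by an affine function of negative slope
on $(-\infty,-\g t^*]$. Under the additional hypotheses, the slope
$1/\sigma'(b-)$ makes $\phi$ convex.

By (\ref{eqn:schr}), $\Phi$ maps the active interval onto $\Gamma$. The
other scores do not lower the conditional risk. So $C_L^*=C$ by Lemma
\ref{lem:curve}, part 2.
\end{proof}

\section{Uneven Log Loss Details}
\label{app:log}

We prove the convergence to a solution of (\ref{eqn:ode}) claimed in
Section \ref{sec:log}. Put $k=1/\beta$, so that $\g\downarrow1$
corresponds to $k\downarrow1$, and attach the subscript $k$ to the objects
belonging to $\Cb$.

The function $\Psi(v)=-\ln(1-e^{-v})$ is an involution of $(0,\infty)$,
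and $S_k(v)=\Psi(v/k)$. The fixed point $c_k$ tends to $c_1=\ln2$. The map
$R_k=S_k^2$ is smooth in $(k,v)$, and $R_1$ is the identity.
Differentiating in $k$ at $k=1$, we find that
$$
\frac{v-R_k(v)}{k-1}\longrightarrow V(v):=v+\frac{\Psi(v)}{\Psi'(v)}
$$
locally uniformly, together with the first two derivatives in $v$.

At $v=-\ln\eta$ we have $V=-\Delta(\eta)/\eta$, where
$\Delta(\eta)=\eta\ln\eta-(1-\eta)\ln(1-\eta)$. The function $\Delta$ is
odd about $\frac12$. On $[\frac12,1]$ it is strictly concave and vanishes
at both ends. Also $V'(c_1)=\Delta'(\frac12)=\kappa$. Hence
$V(v)/(v-c_1)$ extends to a continuous positive function on $(0,\infty)$.

Let $v_n=R_k^n(v)$. Pairing consecutive terms of $G_k$, and using
$R_k'(c_k)=\g^{-2}$, we get
$$
G_k(v)=\sum_{n\ge0}m_k(v_n)(v_n-v_{n+1}),\qquad
m_k(u)=\frac{\ln R_k'(u)-\ln R_k'(c_k)}{u-R_k(u)} .
$$
Divide the numerator and the denominator of $m_k$ by $(k-1)(u-c_k)$. They
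become the averages between $c_k$ and $u$ of $R_k''/((k-1)R_k')$ and of
$(1-R_k')/(k-1)$. These two functions tend locally uniformly to $-V''$ and
$V'$, and the limiting denominator $V(u)/(u-c_1)$ is positive. So $m_k$
tends locally uniformly to the continuous function $m=(\kappa-V')/V$.

The points $v_n$ move monotonically from $v$ to $c_k$, in steps of size
$O(k-1)$ locally uniformly in $v$. The series is thus a Riemann sum, and
$G_k(v)\to G_1(v):=\int_{c_1}^vm$ locally uniformly. By Theorem
\ref{thm:series}, $\phi_k^{-1}(v)\to\sigma(v):=-\int_{c_1}^ve^{G_1}$.

Finally, $(V\sigma')'=(V'+Vm)\sigma'=\kappa\sigma'$. Since $V$ and
$\sigma$ vanish at $c_1$, this gives $V\sigma'=\kappa\sigma$. The links
$F_k^{-1}(\eta)=\phi_k^{-1}(-\ln\eta)$ converge to
$t(\eta)=\sigma(-\ln\eta)$, and
$\Delta\,t'=V\sigma'=\kappa\,t$, which is (\ref{eqn:ode}).

\end{document}
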